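# Lower Bounds on the Total Variation Distance between a Bernoulli Sum and All Compound Poisson Distributions on the Non-Negative Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a sum of independent Bernoulli random variables with parameters $p_i$ and mean $\lambda$. Every mixture of compound Poisson distributions on the non-negative integers is shown to be at total variation distance at least $\frac16\min\{1,1/\lambda\}\sum p_i^2$ from the distribution of $W$. The constant cannot be raised above $\frac1{2e}$, and for each $\lambda\le1$ the optimal coefficient of $\sum p_i^2$ is $\frac12e^{-\lambda}$. There is also a threshold $\theta^*\approx0.915$. If $\lambda\to\infty$ and $\sum p_i^2/\lambda$ tends to a limit below $\theta^*$, then eventually no such mixture is closer to $W$ than the best Poisson distribution. For limits above $\theta^*$, some mixture is eventually strictly closer.

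*Keywords:* Compound Poisson distribution, Poisson approximation, total variation distance.

## I. Introduction

Compound and mixed Poisson distributions are the usual replacements for the Poisson distribution when it fits a count poorly. For a sum of independent indicators, the error of the Poisson approximation is known up to a constant factor. This letter asks how much of that error can be removed by choosing the mean, the compounding distribution and the mixing distribution freely.

Let $X_1,\dots,X_n$ be independent Bernoulli random variables with $\mathbb E(X_i)=p_i$, and let
$$W\triangleq\sum_{i=1}^nX_i,\qquad \lambda\triangleq\sum_{i=1}^np_i>0,\qquad \lambda_2\triangleq\sum_{i=1}^np_i^2,\qquad\theta\triangleq\frac{\lambda_2}{\lambda}.$$
For distributions on $\mathbb N_0\triangleq\{0,1,\dots\}$, the total variation distance is
$$d_{\rm TV}(P,Q)=\sum_k\bigl(P(k)-Q(k)\bigr)_+=\max_{0\le h\le1}\sum_kh(k)\bigl(P(k)-Q(k)\bigr).\tag{1}$$

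**Definition 1.** Let $\nu_1,\nu_2,\ldots\ge0$ be summable. The compound Poisson distribution ${\rm CP}(\nu)$ is the distribution of $\sum_{j\ge1}j\xi_j$, where the $\xi_j\sim{\rm Po}(\nu_j)$ are independent. Let $\mathcal C$ be the set of all mixtures of such distributions, and let
$$d_{\mathcal C}(W)\triangleq\inf_{Q\in\mathcal C}d_{\rm TV}(P_W,Q),\qquad d_{\rm Po}(W)\triangleq\inf_{\mu\ge0}d_{\rm TV}(P_W,{\rm Po}(\mu)).$$

The class $\mathcal C$ contains all mixed Poisson distributions, and all infinitely divisible distributions on $\mathbb N_0$ with positive mass at zero. For its single member ${\rm Po}(\lambda)$, the Chen–Stein method gives the following result.

**Theorem 1** (Barbour and Hall (1984)). *With $a\wedge b\triangleq\min\{a,b\}$,*
$$\frac1{32}\Bigl(1\wedge\frac1\lambda\Bigr)\lambda_2\le d_{\rm TV}(P_W,{\rm Po}(\lambda))\le\frac{1-e^{-\lambda}}\lambda\,\lambda_2.\tag{2}$$

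Barbour et al. (1992, Remark 3.2.2) state that $\frac1{32}$ can be replaced by $\frac1{14}$. Sason (2013) improved the lower bound by optimizing over a three-parameter family of test functions in the Chen–Stein identity. Poisson means other than $\lambda$ were considered by Serfling (1975) and Deheuvels and Pfeifer (1986). Novak (2019) surveys the subject.

The proofs of Barbour and Hall and of Sason use an identity that characterizes ${\rm Po}(\lambda)$, so they do not cover $\mathcal C$. Members of $\mathcal C$ have variance at least equal to their mean, whereas ${\rm Var}(W)=\lambda-\lambda_2$. This alone gives no lower bound, because the total variation distance does not control moments.

We construct bounded test functions whose expectation over all of $\mathcal C$ is maximized by a Poisson distribution. They extend the lower bound in (2) to $\mathcal C$, with the constant $\frac16$. In several regimes they also show that mixing and compounding gain nothing at all.

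## II. Lower Bounds for Compound Poisson Approximation

Let $\pi_\mu$ be the probability mass function of ${\rm Po}(\mu)$, extended by zero to the negative integers, and let
$$M(\mu)\triangleq\max_k\pi_\mu(k)=\pi_\mu(\lfloor\mu\rfloor),\qquad c_k\triangleq\pi_k(k)=\frac{k^ke^{-k}}{k!},\qquad c_0=1.$$
For integers $N\ge1$, let $a_N\triangleq\lfloor N/2\rfloor$, except that $a_2\triangleq\frac12$ and $a_4\triangleq\frac34$.

**Theorem 2.** *For every sum $W$ of independent Bernoulli random variables,*
$$d_{\mathcal C}(W)\ge K(\lambda)\,\lambda_2,\qquad K(\lambda)\triangleq\sup_{N:\;N-\lambda\ge a_N}\ \frac{c_N}{2N\,M(N-\lambda)}.\tag{3}$$
*For each $\lambda\le1$, we have $K(\lambda)=\frac12e^{-\lambda}$, and no larger coefficient is valid for all $W$ with mean $\lambda$.*

*Proof:* See Section IV-A.

**Corollary 1.** *For every such $W$,*
$$\frac16\Bigl(1\wedge\frac1\lambda\Bigr)\lambda_2\le d_{\mathcal C}(W)\le d_{\rm TV}(P_W,{\rm Po}(\lambda))\le6\,d_{\mathcal C}(W).\tag{4}$$
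*The constant $\frac16$ cannot be replaced by a number larger than $\frac1{2e}\approx\frac1{5.44}$. Furthermore, $K(\lambda)\ge1/(4\sqrt2\,\lceil\lambda\rceil)$.*

*Proof:* See Section IV-B.

The main ingredient of Theorem 2 is the following inequality, in which equality holds for $Y\sim{\rm Po}(N)$.

**Proposition 1.** *If $N\ge1$ and $Y\sim{\rm CP}(\nu)$ with $\nu_1\ge a_N$, then $\mathbb P(Y=N)\le c_N$.*

*Proof:* See Section IV-C.

**Remark 1.** Some condition on $\nu_1$ is needed when $N\ge2$. If $\nu_N=1$ and all other $\nu_j$ vanish, then $\mathbb P(Y=N)=1/e>c_N$.

The next two theorems concern the exact optimality of a Poisson distribution. The monotonicity condition in the first is the one used in Stein's method by Barbour, Chen and Loh (1992).

**Theorem 3.** *(a) Let $Q$ be a mixture of distributions ${\rm CP}(\nu)$ for which $j\nu_j$ is non-increasing in $j$. Then $d_{\rm TV}(P_W,Q)\ge d_{\rm Po}(W)$ for every $W$.*

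*(b) If $\lambda\le1$, then $d_{\mathcal C}(W)=d_{\rm Po}(W)$.*

*Proof:* See Section IV-D.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $G(y)\triangleq2\Phi(y)-1$, with $G(\infty)=1$, and
$$x(\tau)\triangleq\sqrt{\frac{1-\tau}{\tau}\ln\frac1{1-\tau}}=\Bigl(1-\sum_{r\ge1}\frac{\tau^r}{r(r+1)}\Bigr)^{1/2}.$$
This function decreases from $x(0)=1$ to $x(1)=0$. Define $x_0\approx0.479$ and $\theta^*\approx0.915$ by $G(x_0)=1/e$ and $x(\theta^*)=x_0$.

**Theorem 4.** *Consider a sequence of Bernoulli sums with $\lambda\to\infty$ and $\theta\to\tau\in[0,1]$.*

*(a) If $\tau<\theta^*$, then $d_{\mathcal C}(W)=d_{\rm Po}(W)$ for all but finitely many members of the sequence.*

*(b) If $\tau>\theta^*$, then*
$$\lim d_{\mathcal C}(W)=G\Bigl(\frac{x_0}{\sqrt{1-\tau}}\Bigr)-\frac1e<\lim d_{\rm Po}(W).$$

*Proof:* See Section IV-E.

**Remark 2.** By compactness, for each $\theta_0<\theta^*$ there is a $\lambda_0$ such that $d_{\mathcal C}(W)=d_{\rm Po}(W)$ whenever $\theta\le\theta_0$ and $\lambda\ge\lambda_0$. For example, this applies to all sums with a large enough mean and $\max_ip_i\le0.9$. The proof does not give an explicit $\lambda_0$.

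## III. Outlook

Proposition 1 also has an exact consequence for relative entropy. Let $W\sim{\rm Bin}(n,p)$ with $p\le\frac12$. Then $P_W(k)/\pi_\lambda(k)=\pi_{n-\lambda}(n-k)/c_n$ and $n-\lambda\ge a_n$. Hence $\sum_kP_W(k)Q(k)/\pi_\lambda(k)\le1$ for every $Q\in\mathcal C$, and Jensen's inequality gives
$$\min_{Q\in\mathcal C}D(P_W\|Q)=D(P_W\|{\rm Po}(\lambda)).$$

Two questions are left open. One is the best constant in the first inequality of (4), which lies in $[\frac16,\frac1{2e}]$. The other is whether $d_{\mathcal C}(W)=d_{\rm Po}(W)$ for intermediate $\lambda$ when $\theta$ is small.

## IV. Proofs of the New Results

We write $w\triangleq P_W$, $\Delta f(k)\triangleq f(k+1)-f(k)$ and $(k)_j\triangleq k(k-1)\cdots(k-j+1)$. The variable $Z_\mu\sim{\rm Po}(\mu)$ is independent of any variable to which it is added.

Two elementary facts are used repeatedly. First, Newton's inequalities show that, for $\mu>0$, the ratio $w(k)/\pi_\mu(k)$ is strictly log-concave on the support of $w$, which is an interval. Second, for $k\ge1$,
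$$\ln\frac{c_{k-1}}{c_k}=\sum_{r\ge1}\frac1{r(r+1)k^r},$$
and this lies between $\frac1{2k}$ and $\frac12\ln\frac k{k-1}$. Summing gives
$$1+\frac{l-k}{2l}\le\frac{c_k}{c_l}\le\sqrt{\frac lk},\qquad0\le k\le l,\quad l\ge1.\tag{5}$$

### A. Proof of Theorem 2

Jakimiuk et al. (2022) proved that $\mathbb P(S=N)\ge c_N$ for every ultra-log-concave $S$ with integer mean $N$. For Bernoulli sums we need a quantitative version.

**Lemma 1.** *For every integer $N\ge\lambda$,*
$$\mathbb P(W+Z_{N-\lambda}=N)\ge c_N\Bigl(1+\frac{\lambda_2}{2N}\Bigr).$$

*Proof:* Since $Z_{N-\lambda}$ is a limit of binomial variables with the same mean, it suffices to treat the case $\lambda=N$. Then $\lambda_2=N-\mathbb E(W-N)^2$, so the difference of the two sides is the expectation of a fixed function of $W$.

By Hoeffding (1956, Corollary 2.1), the minimum of such an expectation, for fixed $n$ and $\sum p_i$, is attained when all the $p_i$ other than $0$ and $1$ are equal. We may therefore take $W=N-k+B$, where $B\sim{\rm Bin}(r,k/r)$, $0\le k\le N$ and $k<r$. In this case $\lambda_2=N-k+k^2/r$, and by (5),
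$$\frac{\mathbb P(W=N)}{c_N}=\frac{c_k}{c_N}\cdot\frac{c_{r-k}}{c_r}\ge1+\frac{N-k}{2N}+\frac k{2r}\ge1+\frac{\lambda_2}{2N}.\qquad\blacksquare$$

Let $N-\lambda\ge a_N$, and take in (1) the test function
$$h(k)\triangleq\frac{\pi_{N-\lambda}(N-k)}{M(N-\lambda)}\in[0,1].$$
If $Y$ is compound Poisson, Proposition 1 applies to $Y+Z_{N-\lambda}$ and gives $\mathbb Eh(Y)\le c_N/M(N-\lambda)$. This inequality is preserved under mixing. Subtracting it from the lower bound on $\mathbb Eh(W)$ given by Lemma 1 proves (3).

Now let $\lambda\le1$. The choice $N=1$ gives $K(\lambda)\ge\frac12e^{-\lambda}$. For the converse, take $p_i=\lambda/n$ and Serfling's mean $\mu=-n\ln(1-\lambda/n)$. For fixed $k$,
$$\frac{w(k)}{\pi_\mu(k)}=\frac{(n)_k}{n^k}\Bigl(\frac{\lambda}{(1-\lambda/n)\mu}\Bigr)^k=1+\frac{k(\lambda+1-k)}{2n}+O(n^{-2}).$$
For large $n$ this ratio exceeds $1$ at $k=1$ and is below $1$ at $k=3$. By log-concavity it is below $1$ for all $k\ge3$. The terms $k=0$ and $k=2$ contribute $O(n^{-2})$ to the first sum in (1), so
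$$d_{\rm TV}(w,\pi_\mu)=\tfrac12e^{-\lambda}\lambda_2+O(n^{-2}).$$
Since $\lambda_2=\lambda^2/n$, no coefficient larger than $\frac12e^{-\lambda}$ is valid. $\blacksquare$

### B. Proof of Corollary 1

Theorem 2 gives the first inequality of (4) for $\lambda\le1$. At $\lambda=1$ it also shows that the constant cannot exceed $\frac1{2e}$.

Let $K_N(\lambda)$ be the fraction in (3). For an integer $l\le N$ and $l-1\le\lambda\le l$,
$$K_N(\lambda)=\frac{N^{N-1}(N-l)!\,e^{-\lambda}}{2\,N!\,(N-\lambda)^{N-l}},\qquad\frac{d}{d\lambda}\ln\bigl(\lambda K_N(\lambda)\bigr)=\frac{(\lambda-2)(\lambda-l+1)+N-2l+2}{\lambda(N-\lambda)}.$$
In each row of the following table, $N-\lambda\ge a_N$. The function $\lambda K_N(\lambda)$ decreases in the two rows with $N=l$ and increases in the others.

| Range of $\lambda$ | $N$ | Minimum at | Minimum of $\lambda K_N(\lambda)$ |
|---|---|---|---|
| $[1,\frac32]$ | $2$ | $\frac32$ | $0.1673\ldots$ |
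| $[\frac32,2]$ | $3$ | $\frac32$ | $0.1673\ldots$ |
| $[2,3]$ | $4$ | $2$ | $0.1804\ldots$ |
| $[3,\frac{13}4]$ | $4$ | $\frac{13}4$ | $0.1680\ldots$ |
| $[\frac{13}4,4]$ | $7$ | $\frac{13}4$ | $0.1673\ldots$ |
| $[4,5]$ | $9$ | $4$ | $0.1668\ldots$ |
| $[l-1,l]$, $l\ge6$ | $2l-1$ | $l-1$ | $\frac{l-1}{2(2l-1)}\cdot\frac{c_{2l-1}}{c_l}$ |

By (5), the last entry is at least $(l-1)\sqrt l\,/\,\bigl(2(2l-1)^{3/2}\bigr)$. This exceeds $\frac16$, because
$$9l(l-1)^2-(2l-1)^3=l^3-6l^2+3l+1>0\qquad(l\ge6).$$
The first inequality of (4) follows, and the others follow from Definition 1 and (2).

Finally, take $l=\lceil\lambda\rceil$ and $N=2l$. Since $M$ is non-increasing, $M(N-\lambda)\le c_l\le\sqrt2\,c_N$, which gives $K(\lambda)\ge1/(4\sqrt2\,l)$. $\blacksquare$

### C. Proof of Proposition 1

We begin with the first-order conditions for an extremal compound Poisson distribution.

**Lemma 2.** *Let $h\ge0$ be a non-zero function on $\mathbb N_0$ that vanishes above $b$. Then $\mathbb Eh(Y)$ attains its maximum over $Y\sim{\rm CP}(\nu)$. At a maximizer, $\nu_j=0$ for $j>b$, and $F(j)\triangleq\mathbb Eh(Y+j)$ satisfies*
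$$F(j)\le F(0)\quad(j\ge1),\qquad\text{with equality if }\nu_j>0.\tag{6}$$

*Proof:* The expectation equals $\exp(-\sum_j\nu_j)$ times a polynomial in $\nu_1,\dots,\nu_b$ with non-negative coefficients. This gives the first two claims. Its partial derivative in $\nu_j$ is $F(j)-F(0)$, which gives (6). $\blacksquare$

**Lemma 3.** *Let $a\ge1$ and $j\ge2$ be integers, and let $g\triangleq\pi_a/c_a$. If $T$ is a bounded $\mathbb N_0$-valued random variable with $\mathbb ET\le a$ and $\mathbb E(T)_j=a^j$, then $\mathbb E[1/g(T)]\ge\frac32$.*

*Proof:* Let $A_r\triangleq g(a-r)=(a)_r/a^r$. This sequence is non-increasing, $A_1=1$, and $a(A_r-A_{r+1})=rA_r$. Hence, for $1\le i<l$,
$$\frac{A_i-A_l}{1-A_l}=\frac{\sum_{r=i}^{l-1}rA_r}{\sum_{r=1}^{l-1}rA_r}\le\frac{\sum_{r=i}^{l-1}r}{\sum_{r=1}^{l-1}r}=\frac{(l-i)(l+i-1)}{l(l-1)}\le\frac{2(l-i)}l.$$
Let $0\le s\le j-2$ be an integer, and put $i=j-1-s$. Dropping the non-positive terms with $l\le i$, we get
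$$\sum_{l=1}^{j-1}l(A_i-A_l)\le\sum_{l=i+1}^{j-1}2(l-i)(1-A_j)=s(s+1)(1-A_j).$$
Since $\sum_{l=1}^{j-1}lA_l=a(1-A_j)$, this says that
$$\binom j2\,g(a+s-j+1)\le\bigl(a+s(s+1)\bigr)(1-A_j).\tag{7}$$

Inequality (7) extends to every integer $s$. For $s<0$, the left side is no larger than at $s=0$, and the right side is no smaller. For $s>j-2$, the same comparison holds with $s=j-2$, where $g$ takes its maximal value $g(a-1)=1$.

Define $\psi(k)\triangleq2(1-A_j)/g(k)-(k)_j/a^j$ on $\mathbb N_0$. With $s=k+1-a$, direct calculation gives
$$a^2g(k)\,\Delta^2\psi(k)=2(1-A_j)\bigl(a+s(s+1)\bigr)-j(j-1)\,g(a+s-j+1).$$
Thus $\psi$ is convex by (7). Also $\psi(a)\le\psi(a-1)$, because $g(a)=g(a-1)$. The line through the points of $\psi$ at $a-1$ and $a$ therefore lies below $\psi$ and has non-positive slope. It follows that $\mathbb E\psi(T)\ge\psi(a)$, that is,
$$2(1-A_j)\,\mathbb E[1/g(T)]-1\ge2(1-A_j)-A_j.$$
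Since $A_j<1$, the lemma follows. $\blacksquare$

To prove the proposition, put $a=a_N$ and apply Lemma 2 to $h(k)=\pi_a(N-k)$. This gives a compound Poisson variable $R$ such that $Y=Z_a+R\sim{\rm CP}(\nu)$ maximizes $\mathbb P(Y=N)$ subject to $\nu_1\ge a$. Let $P$ be the distribution of $Y$, and let $m\triangleq P(N)$.

If $Y$ is Poisson, which is necessarily so for $N=1$, then $m\le\max_\mu\pi_\mu(N)=c_N$. Otherwise $\nu_j>0$ for some $2\le j\le N$. For any such $j$, (6) gives
$$P(N-j)=m,\qquad P(N-i)\le m\quad\text{for all }i\ge1.\tag{8}$$

*The case $N\ge5$.* Here $a$ is an integer. Let $T$ have the conditional distribution of $Z_a$ given $Y=N$. The identity $(k)_i\,\pi_a(k)=a^i\pi_a(k-i)$ gives $\mathbb E(T)_i=a^iP(N-i)/m$. By (8), $\mathbb ET\le a$ and $\mathbb E(T)_j=a^j$. Moreover,
$$\mathbb E[1/g(T)]=\frac{c_a\,\mathbb P(R\le N)}m\le\frac{c_a}m.$$
By (5), it suffices to prove that $\mathbb E[1/g(T)]\ge\sqrt{N/a}$. Lemma 3 does this whenever $N\le9a/4$, which covers every $N\ge5$ except $5$ and $7$.

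In these two cases, the values of $1/g(k)$ for $k=0,\dots,N$ are
$$2,\,1,\,1,\,\tfrac32,\,3,\,\tfrac{15}2\quad(N=5),\qquad\tfrac92,\,\tfrac32,\,1,\,1,\,\tfrac43,\,\tfrac{20}9,\,\tfrac{40}9,\,\tfrac{280}{27}\quad(N=7).$$
Substitution verifies the following bounds. The last row amounts to $g(k)+\frac23g(k-j)\le1$.

| Case | Lower bound on $1/g(k)$ | Lower bound on $\mathbb E[1/g(T)]$ |
|---|---|---|
| $N=5$, $j=2$ | $2-k+\frac5{12}(k)_2$ | $5/3$ |
| $N=7$, $j=2$ | $\frac{22}9-\frac{17}{18}k+\frac29(k)_2$ | $29/18$ |
| $N=7$, $j=3$ | $\frac43-\frac16k+\frac1{36}(k)_3$ | $19/12$ |
| $N\in\{5,7\}$, $j>a$ | $1+\frac23(k)_j/a^j$ | $5/3$ |

Each entry in the last column exceeds $\sqrt{5/2}\ge\sqrt{N/a}$.

For the remaining cases, put $u\triangleq\nu_1$ and $t\triangleq\sum_{i\ge2}\nu_i$. Then
$$P(0)=e^{-u-t},\qquad P(1)=uP(0),\qquad P(2)=(\nu_2+u^2/2)P(0).$$

*The case $N=2$.* By (8), $t=1-u^2/2$ and $u\le1$. Since $u\ge\frac12$, we get $m=e^{-1-u+u^2/2}\le e^{-11/8}<c_2$.

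*The case $N=3$.* Since $u\ge1$, we have $P(0)\le P(1)$, so (8) forces $m=P(1)$ and $u\le2$. Also $u=P(3)/P(0)\le u^3/6+ut$. Hence $m\le ue^{-1-u+u^2/6}$. This bound increases in $u$, so $m\le2e^{-7/3}<c_3$.

*The case $N=4$.* Suppose first that $\nu_3+\nu_4>0$. By (8), $m=sP(0)$ with $s=\max\{1,u\}$, and $\nu_2+u^2/2\le s$. Thus $u\le2$, and
$$s=\frac{P(4)}{P(0)}=\frac{u^4}{24}+\nu_2\,\frac{u^2+\nu_2}2+u\nu_3+\nu_4\le\frac{u^4}{24}+st.$$
If $\frac34\le u\le1$, then $t\ge\frac{23}{24}$ and $m\le e^{-41/24}$. If $u\ge1$, then $t\ge\frac23$ and $m=ue^{-u-t}\le e^{-5/3}$. Both bounds are below $c_4=0.195\ldots$.

Suppose now that $\nu_3=\nu_4=0$, so that $m=P(2)$. The recursion $4P(4)=uP(3)+2\nu_2P(2)$ and (8) give $u+2\nu_2\ge4$. Hence $\nu_2+u^2/2\ge2-u/2+u^2/2>1$. Since $se^{-s}$ decreases for $s\ge1$,
$$m\le\Bigl(2-\frac u2+\frac{u^2}2\Bigr)e^{-2-u/2}.$$
The derivative of the right side has the sign of $-(u-2)(u-3)$. Its maximum on $[\frac34,\infty)$ is therefore at $u=\frac34$ or $u=3$, and both values are below $0.18<c_4$. $\blacksquare$

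### D. Proof of Theorem 3

**Lemma 4.** *The infimum $d_{\rm Po}(W)$ is attained at some $\mu>0$, and the set $\{k:w(k)\ge\pi_\mu(k)\}$ is an integer interval $[k_1,k_2]$. There is a function $h:\mathbb N_0\to[0,1]$ with the following properties, where $H(s)\triangleq\mathbb Eh(Z_s)$.*

1. *$h=1$ where $w>\pi_\mu$, which includes all $k_1<k<k_2$, and $h=0$ outside $[k_1,k_2]$.*
2. *$H'(\mu)=0$ and $H(\mu)=\max_sH(s)$.*
3. *$d_{\rm Po}(W)=\mathbb Eh(W)-H(\mu)$.*

*Proof:* The function $d(s)\triangleq\sum_{k\le n}(w(k)-\pi_s(k))_+$ is continuous, tends to $1$ as $s\to\infty$, and is less than $d(0)$ for small $s>0$. It therefore has a minimizer $\mu>0$. Strict log-concavity of $w/\pi_\mu$ gives the interval, with $w>\pi_\mu$ in its interior.

The functions with property 1 form a convex set $\mathcal H$ with at most four extreme points, and all of them have property 3. For $s$ near $\mu$,
$$d(s)=\max_{h\in\mathcal H}\bigl(\mathbb Eh(W)-H(s)\bigr).$$
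If $H'(\mu)$ had one strict sign throughout $\mathcal H$, then $\mu$ would not be a minimizer. By convexity, some $h\in\mathcal H$ has $H'(\mu)=0$.

For this $h$, the coefficients of the non-zero polynomial $e^sH'(s)=\sum_k\Delta h(k)s^k/k!$ change sign at most once, from positive to negative. By Descartes' rule, $\mu$ is its only positive root, and $H$ is maximal there. $\blacksquare$

Fix this $h$. By (1), if $\mathbb Eh(Y)\le H(\mu)$ for all $Y$ in some family, then every mixture from that family is at distance at least $d_{\rm Po}(W)$ from $P_W$.

*Part (a).* If $j\nu_j$ is non-increasing, then ${\rm CP}(\nu)$ is unimodal (Steutel and van Harn (1979)). The convolution of a unimodal sequence with a log-concave one is unimodal (Keilson and Gerber (1971)). Since $h$ is log-concave, $F(j)=\mathbb Eh(Y+j)$ is unimodal in $j$.

Fix $0<\varepsilon<1$, and maximize $e^{\varepsilon\nu_1}\mathbb Eh(Y)$ over this class. As in Lemma 2, a maximizer exists and has finitely many non-zero $\nu_j$. Increasing $\nu_1$ keeps us in the class, so $F(1)\le(1-\varepsilon)F(0)$. Suppose that the largest $j$ with $\nu_j>0$ is at least $2$. Decreasing this $\nu_j$ also keeps us in the class, so $F(j)\ge F(0)>F(1)$, which contradicts unimodality.

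The maximizer is therefore Poisson, and $\mathbb Eh(Y)\le\max_se^{\varepsilon s}H(s)$ throughout the class. Since $e^sH(s)$ is a polynomial, the right side tends to $H(\mu)$ as $\varepsilon\to0$.

*Part (b).* We first show that $2w(2)\le w(1)$. This is trivial if some $p_i=1$. Otherwise, with $o_i\triangleq p_i/(1-p_i)$, the Cauchy–Schwarz inequality gives
$$\Bigl(\sum_io_i\Bigr)^2\le\lambda\sum_i\frac{o_i^2}{p_i}\le\sum_i(o_i+o_i^2).$$
Subtracting $\sum_io_i^2$ and multiplying by $w(0)$ proves the claim.

Suppose that $w(k)>\pi_\mu(k)$ only for values $k\ge2$. Note that $w(1)>0$, since $0<\lambda\le1$. Log-concavity then gives $h(0)=0$ and $w(2)/\pi_\mu(2)>w(1)/\pi_\mu(1)$, so $\mu<2w(2)/w(1)\le1$. But then $\mu H'(\mu)=\mathbb E[(Z_\mu-\mu)h(Z_\mu)]>0$, a contradiction.

Hence $h(0)=1$ or $h(1)=1$, so $h$ is non-increasing on $\{1,2,\dots\}$. For $Y=\sum j\xi_j$, the variable $S=\sum\xi_j$ is Poisson, satisfies $S\le Y$, and vanishes exactly when $Y$ does. Thus $\mathbb Eh(Y)\le\mathbb Eh(S)\le H(\mu)$. $\blacksquare$

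### E. Proof of Theorem 4

All limits are taken along a sequence with $\lambda\to\infty$, and $z_k\triangleq(k-\lambda)/\sqrt\lambda$.

**Lemma 5.** *Let $y>x_0$. Let $h=h_\lambda$ take values in $[0,1]$, vanish outside $[k_1,k_2]$ and equal $1$ for $k_1<k<k_2$, where $z_{k_1}\to-y$ and $z_{k_2}\to y$. Let $Y\sim{\rm CP}(\nu)$ maximize $\mathbb Eh(Y)$, with maximal value $m$. Then $m\to G(y)$, and $Y$ is eventually Poisson.*

*Proof:* Comparison with $Z_\lambda$ gives $m\ge G(y)+o(1)$. We show first that $\nu_1\sim\lambda$.

Let $\ell\triangleq k_2-k_1\sim2y\sqrt\lambda$, $Y_L\triangleq\sum_{j\le L}j\xi_j$ and $v_L\triangleq{\rm Var}(Y_L)$. By the Berry–Esseen inequality for compound Poisson variables, the normal approximation to the distribution function of $Y_L$ has error $O\bigl(v_L^{-3/2}\sum_{j\le L}j^3\nu_j\bigr)$. Conditioning on $Y-Y_L$ therefore gives, with an absolute constant $C$,
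$$m\le G\Bigl(\frac\ell{2\sqrt{v_L}}\Bigr)+\frac{CL}{\sqrt{v_L}}.\tag{9}$$
The choice $L=\ell$ shows that $v_\ell=O(\lambda)$.

The variable $Y-Y_\ell$ is the sum of a Poisson number of i.i.d. terms, each larger than $\ell$. Given $Y_\ell$ and the sequence of terms, at most one value of that number puts $Y$ in $[k_1,k_2]$. Each positive value has probability at most $1/e$. Thus
$$m\le\frac1e+\mathbb P(k_1\le Y_\ell\le k_2).$$
Since $G(y)>1/e$, Chebyshev's inequality gives $\mathbb EY_\ell=\lambda+O(\sqrt\lambda)$.

Now take $L=\lambda^{1/4}$. Then $0\le\mathbb EY_\ell-\mathbb EY_L\le v_\ell/L=o(\lambda)$, so $v_L\ge\mathbb EY_L\sim\lambda$. Together with (9) and $m\ge G(y)+o(1)$, this forces $v_L\sim\lambda$ and $m\to G(y)$. Finally, $2\mathbb EY_L-v_L\le\nu_1\le\mathbb EY_L$, so $\nu_1\sim\lambda$.

It remains to exclude jumps larger than $1$. Write $Y=Z_{\nu_1}+R$, and let
$$U\triangleq\frac{R+\nu_1-\lambda}{\sqrt\lambda},\qquad\Psi(u)\triangleq\Phi(y-u)-\Phi(-y-u).$$
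Uniformly in $i\ge0$, the function $F(i)=\mathbb Eh(Y+i)$ satisfies
$$F(i)=\mathbb E\Psi\Bigl(U+\frac i{\sqrt\lambda}\Bigr)+o(1),\qquad\lambda\,\Delta^2F(i)=\mathbb E\Psi''\Bigl(U+\frac i{\sqrt\lambda}\Bigr)+o(1).\tag{10}$$
The first relation is the central limit theorem for $Z_{\nu_1}$. For the second, summation by parts gives
$$\nu_1\,\mathbb E\,\Delta^2h(Z_{\nu_1}+r)=\sum_k\Delta h(k)\,(k-r-\nu_1)\,\pi_{\nu_1}(k-r).$$
Here $\Delta h$ consists of a unit positive mass on $\{k_1-1,k_1\}$ and a unit negative mass on $\{k_2-1,k_2\}$. The claim then follows from the local limit theorem in the form $(k-\nu_1)\pi_{\nu_1}(k)=z\varphi(z)+o(1)$, uniformly in $k$, where $z=(k-\nu_1)/\sqrt{\nu_1}$.

The function $\Psi$ vanishes at infinity and attains its maximum $G(y)$ only at $0$. Since $F(0)=m\to G(y)$, (10) shows that $U\to0$ in probability.

Suppose that, along a subsequence, $\nu_j>0$ for some $j=j_\lambda\ge2$. Then $F(j)=m$ by (6), and the same argument gives $j=o(\sqrt\lambda)$. As $\Psi''(0)=-2y\varphi(y)<0$, (10) shows that $F$ is eventually strictly concave on $\{0,\dots,j\}$. Hence $F(1)>m$, contrary to (6). $\blacksquare$

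**Lemma 6.** *If $\theta\to\tau<1$, the interval in Lemma 4 satisfies $z_{k_1}\to-x(\tau)$ and $z_{k_2}\to x(\tau)$.*

*Proof:* We first check that $(\mu-\lambda)/(\theta\sqrt\lambda)$ is bounded. By (2), $d_{\rm TV}(w,\pi_\mu)\le d_{\rm TV}(w,\pi_\lambda)\le\theta$. For $0<\tau<1$, boundedness follows from Chebyshev's inequality. For $\tau=0$, it follows from
$$2\theta\ge d_{\rm TV}(\pi_\lambda,\pi_\mu)\ge\Bigl|\int_\lambda^\mu\pi_s(\lfloor\lambda\rfloor)\,ds\Bigr|\ge c\Bigl(1\wedge\frac{|\mu-\lambda|}{\sqrt\lambda}\Bigr),$$
which holds for large $\lambda$ with an absolute $c>0$. It thus suffices to consider subsequences along which $(\mu-\lambda)/(\theta\sqrt\lambda)$ tends to a finite limit $\beta$.

Let hats denote characteristic functions. The numbers $1+p(e^{it}-1)$ and $e^{p(e^{it}-1)}$ differ by at most $p^2t^2/2$, and both have modulus at most $e^{-p(1-p)(1-\cos t)}$. Telescoping the product gives
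$$|\hat w(t)-\hat\pi_\mu(t)|\le\lambda_2t^2e^{-(1-\theta)\lambda(1-\cos t)}+|\mu-\lambda|\,|t|\,e^{-(\lambda\wedge\mu)(1-\cos t)}.$$
At $t=s/\sqrt\lambda$ with $s$ fixed,
$$\ln(\hat w/\hat\pi_\lambda)=\theta\bigl(s^2/2+o(1)\bigr),\qquad\ln(\hat\pi_\mu/\hat\pi_\lambda)=\theta\bigl(i\beta s+o(1)\bigr).$$
Fourier inversion and dominated convergence now give, uniformly in $k$,
$$\frac{\sqrt\lambda}\theta\bigl(w(k)-\pi_\mu(k)\bigr)=f(z_k)+o(1),\qquad f(z)\triangleq\frac{\varphi_{1-\tau}(z)-\varphi(z-\beta\tau)}\tau.\tag{11}$$
Here $\varphi_{1-\tau}$ is the centered normal density with variance $1-\tau$. For $\tau=0$, the formula is read as its limit $f(z)=\bigl(\frac{1-z^2}2-\beta z\bigr)\varphi(z)$.

In either case, $f(z)$ has the sign of
$$x(\tau)^2+\beta^2\tau(1-\tau)-2\beta(1-\tau)z-z^2.$$
This quadratic has roots $y_1<y_2$ with $y_1+y_2=-2\beta(1-\tau)$. Since $\{w\ge\pi_\mu\}$ is an interval, (11) implies that $z_{k_1}\to y_1$ and $z_{k_2}\to y_2$. By Lemma 4 and the local limit theorem,
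$$0=\sqrt\lambda\,H'(\mu)\to\varphi(y_1-\beta\tau)-\varphi(y_2-\beta\tau),$$
so also $y_1+y_2=2\beta\tau$. Hence $\beta=0$ and $y_2=-y_1=x(\tau)$. $\blacksquare$

*Part (a).* If $\tau<\theta^*$, then $x(\tau)>x_0$. By Lemma 6, Lemma 5 applies to the function $h$ of Lemma 4. Eventually, then, $\mathbb Eh(Y)\le H(\mu)$ for every compound Poisson $Y$, and $d_{\mathcal C}(W)=d_{\rm Po}(W)$.

*Part (b).* Let $\Gamma(y)\triangleq G(y/\sqrt{1-\tau})-G(y)$. For $y>x_0$, Lemma 5 applied to the indicator of $\{|z_k|\le y\}$ gives $\liminf d_{\mathcal C}(W)\ge\Gamma(y)$. Letting $y\downarrow x_0$ gives the lower bound $\Gamma(x_0)$.

For the matching upper bound, let $\rho\triangleq\varphi_{1-\tau}(x_0)/\varphi(x_0)$, with $\rho=0$ if $\tau=1$. We have $\rho<1$, because $x_0>x(\tau)$. Write $(w-\rho\pi_\lambda)_+=\delta J$, where $J$ is a probability distribution and $\delta\ge1-\rho$. By the local limit theorem, or trivially if $\tau=1$,
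$$\delta\to G\Bigl(\frac{x_0}{\sqrt{1-\tau}}\Bigr)-\frac\rho e.$$
The compound Poisson distribution $Q'$ with $\nu_j=J(j)$ satisfies $Q'\ge J/e$ pointwise. Therefore $Q\triangleq\rho\pi_\lambda+(1-\rho)Q'\in\mathcal C$ satisfies
$$d_{\rm TV}(w,Q)\le\delta-\frac{1-\rho}e\to\Gamma(x_0).$$

It remains to compare this limit with that of $d_{\rm Po}(W)$. If $\tau<1$, Lemmas 4 and 6 give $d_{\rm Po}(W)\to\Gamma(x(\tau))$. This exceeds $\Gamma(x_0)$, since $x(\tau)$ is the unique maximizer of $\Gamma$. If $\tau=1$, then $W$ concentrates on $o(\sqrt\lambda)$ integers around $\lambda$. At these integers $\sup_s\pi_s(k)=c_k=O(\lambda^{-1/2})$, so $d_{\rm Po}(W)\to1$. $\blacksquare$

## V. A Comparison with Earlier Bounds

Corollary 1 improves the constants $\frac1{32}$ and $\frac1{14}$ even for the single distribution ${\rm Po}(\lambda)$. The following table lists the ratio of the upper bound in (2) to each lower bound.

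| Lower bound | Valid against | $\lambda\to0$ | $\lambda\to\infty$ |
|---|---|---|---|
| Barbour and Hall (1984) | ${\rm Po}(\lambda)$ | $32$ | $32$ |
| Barbour et al. (1992), Remark 3.2.2 | ${\rm Po}(\lambda)$ | $14$ | $14$ |
| Sason (2013), closed form | ${\rm Po}(\lambda)$ | $20.601$ | $10.539$ |
| Sason (2013), numerically optimized | ${\rm Po}(\lambda)$ | $1.69$ | $10.539$ |
| Theorem 2 | all of $\mathcal C$ | $2$ | $4\sqrt2\approx5.657$ |

For small $\lambda$, Sason's numerically optimized bound is the stronger one for ${\rm Po}(\lambda)$. It cannot be extended to $\mathcal C$, since the coefficient in Theorem 2 is optimal there.

Deheuvels and Pfeifer (1986) showed that $d_{\rm TV}(P_W,{\rm Po}(\lambda))\sim\theta/\sqrt{2\pi e}$ when $\lambda\to\infty$ and $\max_ip_i\to0$. Theorem 4(a), Lemma 6 and (11) show that in this regime
$$d_{\mathcal C}(W)\sim\theta\int_{-1}^1\frac{1-z^2}2\,\varphi(z)\,dz=\frac\theta{\sqrt{2\pi e}}.$$
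Their asymptotic error is thus the smallest attainable in all of $\mathcal C$.

These conclusions depend on the absence of a shift in Definition 1. A translated Poisson distribution can nearly match both the mean and the variance of $W$, and its error can be of smaller order than $\theta$ (Čekanavičius and Vaitkus (2001)). Mixing and compounding without a shift never reduce the error of ${\rm Po}(\lambda)$ by more than a factor of $6$.
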